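# Past and future in temporal logic with predicate abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional linear temporal logic with Until needs no past operators. We show that in the temporal logic with predicate abstraction $LTL_{\lambda=}$ no bounded number of switches between future and past operators is sufficient. For every $k\ge1$ we give a sentence with $k$ switches that has no equivalent with fewer. It uses only one flexible constant, two variables, equality and the operators $\Diamond,\blacklozenge$. The lower bound allows any number of variables, Until, Since and a clock. In contrast, when equality is the only predicate, future sentences with one hidden constant define all $\Sigma^1_1$ properties. Without a hidden constant, the size of a shortest future equivalent, when there is one, has no hyperarithmetical bound.

## 1 Introduction

This paper is about the role of past operators in the logic $LTL_{\lambda=}$ of Lisitsa and Potapov [11]. The logic adds flexible constants, equality and Fitting's predicate abstraction [5] to linear temporal logic, and it has no quantifiers. Its constants may be viewed as pebbles moving over a domain. Both the protocol specification and the non-axiomatizability proof in [11] use past operators, and it is observed there that one occurrence of "last" can be traded for an additional constant.

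For high undecidability the past turned out to be unnecessary. Demri, Lazić and Nowak [4] proved that satisfiability is $\Sigma^1_1$-complete for future formulae with Until, one constant and two variables. We ask how far the use of the past can be reduced in *specifications*. In the propositional logic with Until it can be removed altogether [6, 7], at a cost in size which is at least exponential [9]. For $LTL_{\lambda=}$ we prove the following.

- The number of switches between future and past operators gives a hierarchy which is strict at every level. This is our main result (Theorem 1).
- If equality is the only predicate, one additional hidden constant removes all past operators (Theorem 2).
- A sentence with a single past operator may have future equivalents, but only ones whose size exceeds a prescribed hyperarithmetical bound (Theorem 3).

The closest earlier results that we know separate a future fragment from a full logic. They are due to Abiteboul, Herr and Van den Bussche [1] for first-order temporal logic and to Alur et al. [2] for a temporal logic of nested words. For predicate abstraction, also called the freeze quantifier, past operators make the one-register fragment undecidable over finite words [3]. Strict hierarchies are known for other measures, such as the nesting of freeze quantifiers [14] and the number of variables in hybrid logic on data words [8]. We know of no earlier proof that the past–future hierarchy for predicate abstraction is infinite.

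Section 2 defines the hierarchy. Section 3 describes the separating properties, and Section 4 proves the main result. Section 5 deals with the additional constant and with succinctness. Section 6 concludes.

## 2 Syntax and Semantics

Unless stated otherwise, equality is the only predicate. Formulae are built from $\top$ and equalities $x=y$ between variables by Boolean connectives, temporal operators and abstraction $\langle\lambda x.\varphi\rangle(\tau)$, where $\tau$ is a constant or a variable.

A *model* gives each constant $c$ a designation $c(t)$ at every moment $t\in\mathbb N$. An assignment $\mathfrak a$ gives each variable a value independent of time. The formula $\langle\lambda x.\varphi\rangle(\tau)$ holds at $t$ if $\varphi$ holds at $t$ once $x$ is given the value of $\tau$ at $t$. Sentences are evaluated at moment $0$, and are *equivalent* if they have the same models.

The operators of $LTL_{\lambda=}$ are $\bigcirc,\Diamond,\Box$ and their past counterparts $\odot,\blacklozenge,\blacksquare$. To strengthen the lower bounds we also admit strict Until and Since:

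$$t\models\varphi\,\mathsf U\,\psi\ \text{ iff for some } t'>t,\ \ t'\models\psi\ \text{ and } s\models\varphi \text{ whenever } t<s<t',$$

and symmetrically for $\mathsf S$. Then $\bigcirc\varphi$ is $\neg\top\,\mathsf U\,\varphi$ and $\Diamond\varphi$ is $\varphi\lor(\top\,\mathsf U\,\varphi)$, and likewise for the past. The *depth* of a formula is the nesting depth of its temporal operators, and its *size* is its number of symbols.

**Definition 1.** Let $\mathcal F_0=\mathcal P_0$ be the set of formulae without temporal operators. The set $\mathcal F_{k+1}$ is the closure of $\mathcal P_k$ under Boolean connectives, abstraction and $\mathsf U$. The set $\mathcal P_{k+1}$ is the closure of $\mathcal F_k$ under Boolean connectives, abstraction and $\mathsf S$.

Thus $\mathcal F_1$ consists of the *future* formulae, and $\mathcal F_{k+1}$ allows $k$ switches of direction. At moment $0$ an outermost $\mathsf S$ is false, so a sentence gains nothing by starting with a past operator.

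We write $c=x$ for $\langle\lambda y.x=y\rangle(c)$, where $y$ is any variable other than $x$. A constant $d$ is a *clock* if its designations are pairwise different. This is the property $AlwaysNew(d)$ of [11].

The *pattern* of a model is the set of its moments with the order and the binary relations $a(s)=b(t)$, one for each pair of constants $a,b$. A sentence of depth $r$ has a *standard translation* into a first-order statement of quantifier depth at most $2r$ about the pattern and the current moment. Each $\mathsf U$ or $\mathsf S$ costs two quantifiers. Abstraction costs none, since a variable bound to $a$ at moment $s$ is replaced by $a(s)$. For formulae with free variables we add the unary relations $a(s)=\mathfrak a(x)$.

In Sections 3 and 4 there are two constants $c,d$, and we use more general flows of time. A *word* assigns designations to $c$ and $d$ at each moment of an interval of $\mathbb Z$. Truth is defined as above. The *mirror image* $\overline w$ of a word reverses time. The mirror image $\overline\varphi$ of a formula exchanges past and future operators.

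A *block* is a non-empty finite word, taken up to renaming of elements. **Whenever a block is used as a part of a longer word, its elements are renamed so that they occur nowhere else.** For example, $B^n$ consists of $n$ copies of $B$ with no elements in common.

## 3 Properties of nested visits

In all blocks constructed below, $d$ takes a new element at every moment, and $c$ never visits these elements. We therefore list only the designations of $c$.

### 3.1 Forests

For $j\ge0$, the *mark* $m_j$ is the block
$$x\,z_1\,x\,z_2\,x\cdots x\,z_{j+3}\,x,$$
where $x,z_1,\dots,z_{j+3}$ are distinct. We call $x$ its *centre*. The mirror image of a mark is the same mark. For blocks $A,B$, the *node* with *label* $A$ and *body* $B$ is
$$[A\mid B]=v\,\overline A\,v\,B\,v,$$
where $v$ is a new element. Note that the label is written backwards.

**Definition 2.** There are two *$0$-forests*: the mark $m_0$ and the block of length one. For $j\ge1$ the *$j$-forests* are generated as follows.

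1. The mark $m_j$ is a $j$-forest.
2. If $B,B'$ are $j$-forests, so is $BB'$.
3. If $A$ is a $(j-1)$-forest and $B$ is a $j$-forest, then $[A\mid B]$ is a $j$-forest.

The marks and nodes *of* a forest are those that do not lie inside labels. By induction on $j$, a mark of a $j$-forest is *exposed* if it does not lie in the body of any node with an open label. A forest is *open* if it has an exposed mark, and *closed* otherwise.

So $m_j$ is open, $BB'$ is open iff $B$ or $B'$ is, and $[A\mid B]$ is open iff $A$ is closed and $B$ is open.

One may think of nodes as nested procedure calls. To see that a forest is open, one goes forward to a mark and then back to inspect the labels of the calls in progress. Each label poses the same question one level lower, with time reversed.

### 3.2 Translation

Write ${\downarrow}x.\varphi$ for $\langle\lambda x.\varphi\rangle(c)$. We use the following formulae.

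- $R_0=\top$ and $R_{n+1}=\Diamond(c\ne x\land\Diamond(c=x\land R_n))$.
- $M_j={\downarrow}x.R_{j+3}$. The pebble will leave its current element and return to it at least $j+3$ times.
- $Seen(\varphi)=\blacklozenge(\varphi\land\blacklozenge\,c=y)$. The formula $\varphi$ has held at or after a visit to $y$.

Put $E_0=M_0$, and for $j\ge1$ put $E_j=M_j\land\neg H_j$, where
$$H_j={\downarrow}x.\Diamond\,{\downarrow}y.\Big(x\ne y\land\blacklozenge\big(c=x\land\blacklozenge(c=y\land Seen(\overline{E_{j-1}})\land\neg Seen(\overline{M_j}))\big)\Big).$$
These are sentences written with the two variables $x,y$. By induction, $E_j\in\mathcal F_{j+1}$.

**Lemma 1.** *Let $B$ be a $j$-forest in a word $uBw$. If $j\ge1$, assume:*

$(*_j)$ *if $c$ visits an element both in $u$ and in $w$, then any two of its visits to this element are separated by a mark $m_i$ with $i\ge j$.*

*Then $E_j$ holds at a moment of $B$ iff this is the first moment of an exposed mark of $B$.*

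*Proof.* Apart from the centres of the marks $m_j$, each element of $B$ is visited at most $j+3$ times. Hence, within $B$, the sentence $M_j$ holds exactly at the first moments of these marks, and $\overline{M_j}$ exactly at their last moments. This settles the case $j=0$.

Let $j\ge1$, and let $t$ be the first moment of a mark $\mu$ of $B$ with centre $x$. Then $H_j$ holds at $t$ iff there are an element $y\neq x$ and moments $t_3\le t_2\le t_1$, with $t\le t_1$, such that

- $c(t_1)=c(t_3)=y$ and $c(t_2)=x$, and
- the interval $I=\{s\le t_3: c \text{ visits } y\text{ at or before } s\}$ contains a moment satisfying $\overline{E_{j-1}}$ and none satisfying $\overline{M_j}$.

Consider such a choice. The moment $t_3$ is not the first visit to $y$, for otherwise $I=\{t_3\}$ and $\overline{M_{j-1}}$ fails there. So $y$ is not an element of $\mu$, and $\mu$ lies between $t_3$ and $t_1$.

If $y$ were not an element of $B$, it would be visited in both $u$ and $w$. By $(*_j)$, the interval $I$ would then contain a mark whose last moment satisfies $\overline{M_j}$. This is excluded.

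Thus $y$ is the element $v$ of a node $[A\mid B']$ of $B$ with $\mu$ in its body, $t_3$ is the second visit to $v$, and $I$ is the factor $v\overline Av$. Conversely, every such node supplies moments satisfying the first condition, with this $I$. On $I$ the sentence $\overline{M_j}$ never holds, and $\overline{E_{j-1}}$ fails at both ends. It remains to show that $\overline{E_{j-1}}$ holds somewhere in $\overline A$ iff $A$ is open.

This is the induction hypothesis applied to $A$ in the mirror image of $uBw$. For $j\ge2$ we must check $(*_{j-1})$. An element visited on both sides of this label is either covered by $(*_j)$, or is the element $v$ of a node of $B$. In the latter case any two visits to it are separated by the label or the body of that node. These contain $m_{j-1}$ and $m_j$, respectively. □

## 4 Indistinguishable pebble systems

We now construct an open and a closed $k$-forest which formulae of $\mathcal F_k$ of a given depth cannot distinguish. The idea is that a formula which has entered the body of a node must switch direction to read its label. After that it has too few switches left to tell whether the label is open.

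### 4.1 Replacing blocks

**Definition 3.** Let $\Phi$ be a set of formulae. For blocks $B,B'$, write $B\approx^{\Phi}_rB'$ if every formula of $\Phi$ of depth at most $r$ has the same truth value in $uBw$ and $uB'w$

- for all words $u,w$, which may be empty and may share elements with each other,
- at every moment of $u$ or $w$,
- under every *admissible* assignment, that is, one which takes no value in the copies of $B$ and $B'$.

This is an equivalence relation. It is preserved when $B$ and $B'$ are put in the same place in a larger block. Also, $B\approx^{\mathcal F_k}_rB'$ implies $\overline B\approx^{\mathcal P_k}_r\overline{B'}$. Any two blocks are equivalent for formulae of depth $0$.

**Lemma 2.** *If $m,n\ge4^r$, then $B^m\approx^\Phi_rB^n$ for every block $B$ and every $\Phi$.*

*Proof.* By the standard translation, it suffices to win the Ehrenfeucht–Fraïssé game with $2r$ rounds on the two patterns, with the current moment and the unary relations added. In $u$ and $w$, Duplicator copies the moves. Elsewhere she chooses a copy of $B$ by a winning strategy for linear orders of sizes $m,n\ge2^{2r}$ [10, Theorem 3.6], and plays the same position within that copy. No copy shares an element with another copy, with $u,w$, or with the assignment. So all relations are preserved. □

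**Lemma 3.** *Let $k\ge1$ and $B\approx^{\mathcal P_{k-1}}_rB'$. Under admissible assignments, formulae of $\mathcal F_k$ of depth at most $r$ have the same truth values in $uBw$ and $uB'w$ at every moment of $w$.*

*Proof.* Use induction on the construction of $\mathcal F_k$. Formulae of $\mathcal P_{k-1}$ are covered by the assumption, and Boolean connectives are immediate. Abstraction at a moment of $w$ keeps the assignment admissible. The operator $\mathsf U$ refers only to later moments, which are again in $w$. □

### 4.2 The construction

**Lemma 4.** *For all $k,R\ge0$ there are a closed $k$-forest $C$ and an open $k$-forest $O$ with $C\approx^{\mathcal F_k}_RO$.*

*Proof.* Fix $R$ and use induction on $k$. For $k=0$ take the two $0$-forests. For $k\ge1$, the induction hypothesis gives a closed $(k-1)$-forest $A_0$ and an open one $A_1$ such that
$$\overline{A_0}\approx^{\mathcal P_{k-1}}_R\overline{A_1}.\tag{1}$$
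For $r=0,\dots,R$ we construct a closed $k$-forest $C_r$ and an open $k$-forest $O_r$ with
$$\text{(a)}\ \ C_r\approx^{\mathcal P_{k-1}}_RO_r,\qquad\qquad\text{(b)}\ \ C_r\approx^{\mathcal F_k}_rO_r.$$
The pair $C_R,O_R$ then proves the lemma. Start with $C_0=[A_1\mid m_k]$ and $O_0=[A_0\mid m_k]$. Here (a) follows from (1), and (b) is trivial.

Given $C_r,O_r$ with $r<R$, put $N=4^r+1$ and
$$\alpha=[A_0\mid C_r],\qquad\beta=[A_1\mid O_r],\qquad\gamma=[A_0\mid O_r],\qquad W=\alpha\beta^N.$$
The forests $\alpha,\beta,W$ are closed, and $\gamma$ is open. Hence
$$C_{r+1}=W^N\,\alpha\,\beta^N\,W^N\ \text{ is closed},\qquad O_{r+1}=W^N\,\gamma\,\beta^N\,W^N\ \text{ is open}.$$
They differ only in the body of the displayed node $\alpha$ or $\gamma$. We call this body the *core*. In particular (a) holds for $r+1$.

To prove (b), fix $u,w$ and consider the words $uC_{r+1}w$ and $uO_{r+1}w$, identified outside the core. Below, assignments are admissible for $C_{r+1}$ and $O_{r+1}$.

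*Claim. In each of the two words, for every moment $p$ of the core there is a moment $p'$ of the first factor $W^N$ such that, under any admissible assignment, $p$ and $p'$ satisfy the same formulae of $\mathcal F_k$ of depth at most $r$.*

Consider a word with a distinguished moment. The following replacements and their inverses preserve the truth of these formulae at that moment, as long as the moment is outside the replaced block.

1. Replace $B^m$ by $B^n$, where $m,n\ge N-1$. This is Lemma 2.
2. Replace $\gamma$ by $\alpha$. This is (b) for $r$.
3. *To the left of the distinguished moment*, replace $\overline{A_1}$ by $\overline{A_0}$, or $\beta$ by $\alpha$. This follows from Lemma 3, by (1) and (a).

We omit $u,w$ and put a dot on the node whose body contains the distinguished moment.

In $C_{r+1}$, let $p'$ correspond to $p$ in the node $\alpha$ of the $N$th copy of $W$. Seen from $p$ and from $p'$, the word is
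$$W^N\,\dot\alpha\,\beta^NW^N\qquad\text{and}\qquad W^{N-1}\,\dot\alpha\,\beta^NW^{N+1}.$$
Two replacements of type 1 turn one into the other.

In $O_{r+1}$ we use the fact that $\beta$ and $\gamma$ have the same body. Let $p'$ correspond to $p$ in the first node $\beta$ of the $N$th copy of $W$. Seen from $p$ and from $p'$, the word is
$$W^N\,\dot\gamma\,\beta^NW^N\qquad\text{and}\qquad W^{N-1}\alpha\,\dot\beta\,\beta^{N-1}\gamma\,\beta^NW^N.$$
We turn the second into the first.

- To the right of the dotted node, type 2 gives $\beta^{N-1}W^{N+1}$, and type 1 then gives $\beta^NW^N$.
- To its left, types 3, 1 and 3 turn $W^{N-1}\alpha$ successively into $\alpha^{N^2}$, $\alpha^{N(N+1)}$ and $W^N$.
- The label of the dotted node precedes the distinguished moment, so type 3 turns $\dot\beta$ into $\dot\gamma$.

This proves the claim.

Now let $\psi\in\mathcal F_k$ have depth at most $r+1$. By induction on its construction, we show that it has the same truth value in the two words at every moment $t$ of $u$ or $w$, under every admissible assignment. For $\psi\in\mathcal P_{k-1}$ this is (a). Boolean connectives are immediate, and abstraction at $t$ keeps the assignment admissible.

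Let $\psi=\chi\,\mathsf U\,\eta$, where $\chi,\eta\in\mathcal F_k$ have depth at most $r$. By (b) for $r$, each of $\chi,\eta$ has the same truth value in the two words at every moment outside the core. Call a moment *decisive* if it is later than $t$ and satisfies $\eta\lor\neg\chi$. Then $\psi$ holds at $t$ iff a decisive moment exists and the first one satisfies $\eta$.

In neither word can the first decisive moment lie in the core. This is clear if $t$ is in $w$. If $t$ is in $u$, the claim would give an earlier decisive moment. Hence either both words have no decisive moment, or they have the same first one and agree on $\eta$ there. This proves (b) for $r+1$. □

Lemmas 1 and 4 give our main result.

**Theorem 1.** *For every $k\ge1$ the sentence $\varphi_k=\Diamond E_k$ belongs to $\mathcal F_{k+1}$ and uses only one constant $c$, two variables, equality, $\Diamond$ and $\blacklozenge$. No sentence of $\mathcal F_k$ is equivalent to it. This remains true if that sentence may use a second constant $d$ and has to agree with $\varphi_k$ only on models where $d$ is a clock.*

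*Proof.* Let $\psi\in\mathcal F_k$ have depth $R$. Any constants other than $c,d$ can be interpreted as $c$. Take $C,O$ from Lemma 4, and let $w$ be an infinite continuation in which $c$ and $d$ always take new elements. In both $Cw$ and $Ow$ the constant $d$ is a clock.

To evaluate sentences outside the replaced block, put in front a single moment $u$ with new elements. Then $\psi$ has the same value in the models $uCw$ and $uOw$. The sentence $M_k$ fails throughout $u$ and $w$, and $(*_k)$ holds vacuously. By Lemma 1, $\varphi_k$ is false in $uCw$ and true in $uOw$. □

The numbers of constants and variables in $\varphi_k$ are the least possible when equality is the only predicate. The hierarchy is caused by the absence of quantifiers. With a clock and quantifiers over the domain, one could name moments by the designations of $d$ and write the standard translation of any sentence using only $\Diamond$.

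## 5 Modelling the past by an additional pebble

### 5.1 Translation

Call a class of models for constants $c_1,\dots,c_n$, where $n\ge0$, a *$\Sigma^1_1$ property* if it is defined by an existential second-order sentence about patterns. Addition and multiplication can be guessed and checked over $(\mathbb N,<)$, so this agrees with the usual notion [13]. By the standard translation, every sentence of every $\mathcal F_k$ defines such a property.

A sentence $\theta$ *defines a property with a hidden constant $h$* if a model has the property exactly when it can be made to satisfy $\theta$ by adding new elements to the domain and interpreting $h$.

**Theorem 2.** *Let equality be the only predicate. From a definition of a $\Sigma^1_1$ property one can compute a future sentence of $LTL_{\lambda=}$, without Until, which defines it with one hidden constant.*

*Proof.* The pebble $h$ will give names to periods of time, and will repeat every name and every fact about them infinitely often.

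Let the property be defined by $\exists\bar R\,\Theta$, with $\Theta$ first-order and all arities at most $e\ge2$. Cut time into *frames* of length $m$, so that moment $mi+a$, for $0\le a<m$, has *offset* $a$ in frame $i$. Rewrite $\Theta$ as a sentence $\Theta'$ about frames. A quantifier over moments becomes a quantifier over frames together with a finite choice of offset. Each relation of arity $l$, including $<$ and $=$, becomes $m^l$ relations on frames. The number of resulting relations is polynomial in $m$. Fix $m$ so large that they can be given distinct binary codes of length $m-e-3$.

The designations of $h$ in frame $i$ are read as follows.

| Offset | Content |
|---|---|
| $0$ | a marker |
| $1$ | the *name* $\sigma_i$ |
| $2$ | the *pointer* $\pi_i$ |
| $3,\dots,e+2$ | arguments |
| $e+3,\dots,m-1$ | bits of a code, a bit being $1$ iff $h$ designates $\sigma_i$ |

The required sentence is $\langle\lambda z.\,\mathrm{A1}\land\dots\land\mathrm{A6}\rangle(h)$. Its first conjunct makes $h=z$ hold exactly at the starts of frames.

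**A1.** $\Box\big(h=z\to\bigcirc^m h=z\land\bigwedge_{0<a<m}\bigcirc^ah\ne z\big)$.

For each relation $Q$ on frames, of arity $l$, put
$$Q^*(x_1,\dots,x_l)=\Box\Diamond\Big(h=z\land Code_Q\land\bigwedge_{p=1}^l\bigcirc^{2+p}\,h=x_p\Big).$$
Here $Code_Q$ binds the name of the frame and checks, using $\bigcirc$, that the bits spell the code of $Q$. Also put $Rec(x)=\Box\Diamond(h=z\land\bigcirc^2h=x)$. The truth of $Q^*$ and $Rec$ does not depend on the moment of evaluation. The next four conjuncts say the following.

**A2.** $\sigma_i\ne\sigma_j$ for all $i<j$.

**A3.** $\pi_0=\sigma_0$, and for all $i\le j$, if $\pi_j=\sigma_i$ then $\pi_{j+1}\in\{\sigma_0,\sigma_{i+1}\}$.

**A4.** $Rec(\sigma_i)$ for all $i$.

**A5.** If $Q$ arises, for offsets $a,b$, from $<$, $=$ or another relation of the pattern, then for all $i,j$, $Q^*(\sigma_i,\sigma_j)$ holds iff that relation holds of $(mi+a,\,mj+b)$.

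Condition A3 is a future version of the way one pebble follows the path of another in [11].

We check that A2–A5 can be written as future formulae. Each is universally quantified over finitely many frames. Its matrix is a Boolean combination of conditions $i<j$, $i+1=j$, $i=0$, and of equalities, $Q^*$ and $Rec$ applied to designations in these frames. Split it into cases according to the order of the frames, which of them coincide or are adjacent, and whether the earliest is frame $0$.

In each case, visit the frames from left to right. Abstraction and $m$ uses of $\bigcirc$ store all designations in a frame and lead to the start of the next frame. Where a non-empty gap is to be skipped, use $\bigcirc\Box(h=z\to\cdots)$. At the end, evaluate the matrix on the stored values.

**A6** is obtained from $\Theta'$, written with existential quantifiers and negation, by replacing each atom $Q(i_1,\dots,i_l)$ with $Q^*(x_{i_1},\dots,x_{i_l})$, and each $\exists i\,(\cdots)$ with
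$$\Diamond\big(h=z\land\bigcirc^2\langle\lambda x_i.\cdots\rangle(h)\big).$$

Suppose A1–A5 hold. By A2, distinct frames have distinct names. By A3 and induction, every $\pi_j$ equals some $\sigma_i$ with $i\le j$. Together with A4, this shows that the pointers after any given moment range over exactly the set of all names. So the translated quantifiers range over all frames, wherever they are evaluated. The formulae $Q^*$ define the true pattern, by A5, and some interpretation of $\bar R$. Hence A6 holds iff $\Theta$ holds under this interpretation. In particular, A1–A6 imply the property.

Conversely, suppose $\Theta$ holds for some $\bar R$. Take new elements for the marker and the names. Let the pointers be
$$\sigma_0;\ \ \sigma_0,\sigma_1;\ \ \sigma_0,\sigma_1,\sigma_2;\ \ \dots$$
List the true atomic facts about frames so that each occurs infinitely often, and write the $j$th fact into frame $j$. Use $\sigma_j$ for bit $1$ and for unused arguments, and $\sigma_{j+1}$ for bit $0$. Then A1–A6 hold. □

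No larger class can be defined in this way, since the pattern of $h$ can be guessed by second-order quantifiers.

The theorem does not extend to flexible predicates. Consider $\Box\langle\lambda x.\blacksquare P(x)\rangle(c)$ in a model where $c$ is a clock and $P$ is always true. With any number of hidden constants, a future sentence inspects $P$ at moment $0$ on finitely many elements only. Making $P$ false at moment $0$ on another element visited by $c$ goes unnoticed, but destroys the property.

**Corollary 1.** *For each $k\ge1$, the set of sentences of $LTL_{\lambda=}$ with equality only that have an equivalent in $\mathcal F_k$ is $\Pi^1_1$-complete.*

*Proof.* Equivalence is $\Pi^1_1$ by the standard translation, and $\Pi^1_1$ is closed under quantification over numbers [13].

For hardness, apply Theorem 2 with $n=0$ and hidden constant $d$. It turns a $\Sigma^1_1$ sentence of arithmetic into a future sentence $\theta$ which is satisfiable iff the given sentence is true. If $\theta$ is unsatisfiable, then $\varphi_k\land\Diamond\theta$ is equivalent to $\neg\top$. Otherwise repeat the proof of Theorem 1, letting $d$ follow a model of $\theta$ in the continuation $w$. It shows that $\varphi_k\land\Diamond\theta$ has no equivalent in $\mathcal F_k$. □

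### 5.2 The cost of doing without a hidden pebble

A total function on $\mathbb N$ is *hyperarithmetical* iff its graph is $\Sigma^1_1$ [13]. All computable functions are hyperarithmetical, and so is the busy beaver function. The next proof combines Theorem 2 with a count of the information that crosses one moment of time, in the manner of [1, 9]. Non-recursive gaps in size go back to Meyer and Fischer [12].

**Theorem 3.** *For every hyperarithmetical function $f$ there is a sentence $\psi$ of $LTL_{\lambda=}$, with equality only, five constants and one occurrence of a past operator, such that*

1. *$\psi$ is equivalent to a future sentence of $LTL_{\lambda=}$;*
2. *every future sentence equivalent to $\psi$, even with Until, has size greater than $f(|\psi|)$.*

*Proof.* We may assume that $f$ is non-decreasing. Let $G$ be a hyperarithmetical function which eventually dominates every computable function. Given $n\ge1$, put $s=f(G(n))+n$ and $N=s^2$.

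The statement "$g(t)\ne g(t+1)$ exactly for $t<N$" is a $\Sigma^1_1$ property of a constant $g$, and its definition is computable from $n$. Let $\theta_n$ be the future sentence in $g,h$ given by Theorem 2. We borrow two formulae from [11]:
$$NoChange(c)=\langle\lambda x.\bigcirc c=x\rangle(c),\qquad SameInPast(b,c)=\langle\lambda y.\blacklozenge\,c=y\rangle(b).$$
Let $\psi_n$ be
$$\theta_n\ \land\ \Box\big(NoChange(g)\to NoChange(c)\big)\ \land\ \Diamond\big\langle\lambda x.\Box(a=x\to SameInPast(b,c))\big\rangle(a).$$
Here $h$ is an ordinary constant of $\psi_n$. The size of $\psi_n$ is computable from $n$, so $f(|\psi_n|)\le s$ for all large $n$.

*Part 1.* The first two conjuncts force $c$ to stay in place from moment $N$ on. The third then says
$$\exists t\ \forall t'\ge t\ \big(a(t')=a(t)\to b(t')\in\{c(i):i\le\min(t',N)\}\big).$$
Using $\bigcirc$ and abstraction, store all designations up to moment $N$. Split each of the two quantifiers into its part below $N$ and its part from $N$ on. The former parts become finite Boolean combinations over the stored values. The latter are expressed by $\Diamond$ and $\Box$, starting at moment $N$.

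*Part 2.* Fix designations of $g,h$ satisfying $\theta_n$. Take a set $X$ of $2N$ new elements. Take further new elements $*$, $\dagger$, and $e_T$ for each $N$-element subset $T\subseteq X$. For an $N$-element subset $S\subseteq X$ and a non-empty family $\mathcal T$ of such subsets, define a model $\mathfrak M(S,\mathcal T)$ as follows.

- Before moment $N$, the pebble $c$ lists $S$ in a fixed order, while $a$ and $b$ stay on $\dagger$.
- From moment $N$ on, $c$ stays on $*$, while $(a,b)$ runs cyclically through all pairs $(e_T,x)$ with $x\in T\in\mathcal T$, in an order depending only on $\mathcal T$.

This model satisfies $\psi_n$ iff some $T\in\mathcal T$ is contained in $S$, that is, iff $S\in\mathcal T$.

Suppose that a future sentence $\chi$ of size at most $s$ is equivalent to $\psi_n$. We may assume that it uses no other constants. Let $Y$ consist of $X$, $\dagger$ and the designations of $g,h$ before $N$, so that $|Y|\le4N+1$. Record the truth values at moment $N$ of all subformulae of $\chi$, under all assignments of its variables in $Y$. This table has at most $s(4N+1)^s$ bits. Since $\chi$ is a future sentence, the table depends on $\mathcal T$ but not on $S$.

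The table and $S$ determine the corresponding tables at moments $N-1,\dots,0$. Indeed, abstraction before $N$ binds only elements of $Y$, and each future operator can be unfolded by one step. So they determine whether $S\in\mathcal T$. Different families therefore have different tables, and
$$2^N\le\binom{2N}{N}\le s(4N+1)^s+1.$$
As $N=s^2$, this is false for large $s$. Thus $\psi_n$ is as required for every sufficiently large $n$. □

The theorem is close to optimal. Equivalence and the existence of a future equivalent are both $\Pi^1_1$, so a size bound can be computed from a $\Pi^1_1$-complete oracle.

## 6 Conclusion

Each further switch between future and past adds expressive power to $LTL_{\lambda=}$, already for one pebble and two variables. Neither Until and Since nor a clock can make up for it. In particular, the logic has no separation theorem, and no normal form with a bounded number of switches. For equality-only specifications, one hidden pebble removes the past completely, whereas an equivalent future sentence may be absent or too large for any hyperarithmetical bound.

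Our separating sentences use two registers in the sense of [3], and we do not know whether one register with $\Diamond$ and $\blacklozenge$ would suffice. We also leave open whether the gap of Theorem 3 occurs between $\mathcal F_{k+1}$ and $\mathcal F_k$ for $k\ge2$.
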